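# Optimal Cross-Bifix-Free Sets of Distributed Sequences with Few Pilots

Claude

*Autonomous unpublished manuscript*

*Abstract* — **A distributed sequence of length n fixes N pilot symbols and leaves the other positions free. This paper studies cross-bifix-free sets of mutually distinguishable distributed sequences whose pilot positions may differ from one sequence to another. For a fixed alphabet of L symbols and N/√(n ln n) → ∞, the largest such set has (1+o(1))(L−1)L^(N−1)/(en) members. It therefore matches equiprobable data asymptotically as often as the best set of contiguous sequences. Even a single bifix-free sequence needs order √n pilots, and a common pilot pattern would need at least order n/ln n to give this matching probability. For independent non-equiprobable data with least symbol probability p, the construction attains asymptotically at least the fraction 1−p of the optimal matching probability.**

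## I. Introduction

A frame synchronizer slides a window along a data stream until it sees one of M prescribed sequences. The duration of this search depends on how the sequences overlap. Nielsen [2] found its mean for one sequence. Bajic, Stefanovic and Vukobratovic [1] found its distribution for a set of sequences in non-equiprobable data, and named the design of optimal sets, with distributed sequences in particular, as a task for further work.

For sets without overlaps, two lines of work exist. The first maximizes the number of contiguous sequences of length $n$. It began with Gilbert [3] and Levenshtein [4], and was resumed by Chee et al. [5]. Blackburn [6] recently determined the maximum asymptotically as $(L-1)L^{n-1}/(en)$. These sequences specify all $n$ symbols.

The second line minimizes the number of specified symbols. A single distributed sequence can be bifix-free with about $2\sqrt n$ pilots [7], [8] (see also [9]). Its probability of matching the data is exponentially small in $\sqrt n$, far below the order $1/n$ of the contiguous sets.

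This paper shows that both goals can be met together, up to a factor of order $\sqrt{\ln n}$ in the number of pilots. The value of each pilot is allowed to determine where the next one lies.

Several ideas are borrowed. Walks steered by data go back to Pollard [10]. Walks on several scales and random hashing of data are used in [11], [12] to align shifted strings with a small probability of error. The closest idea is due to Benjamini, Schramm and Wilson [13], who evaluate a Boolean function without error by following all paths from one layer of a butterfly network until they merge. The present problem offers no known layers. It also requires excluding every shift, including those with a very short overlap, without losing a constant factor in probability.

Section II gives the definitions, the results and the upper bounds. Section III analyzes walks on a single scale. Section IV combines several scales into a set of sequences.

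## II. Cross-Bifix Spectrum and Pilot Patterns

The data symbols are independent and take $L\ge2$ values with fixed positive probabilities $p_1,\dots,p_L$. Put $p=\min_i p_i$ and $q=1-p$.

A **distributed sequence** is a word of length $n$ with $N$ data symbols, the pilots, and $n-N$ free positions, written $*$. Two such words of equal length are *compatible* if they agree wherever both have a pilot.

For sequences $P_1,\dots,P_M$, the cross-bifix indicator $h_{ij}^{(\ell)}$ is 1 if the suffix of $P_i$ of length $\ell$ is compatible with the prefix of $P_j$ of length $\ell$, and 0 otherwise. As in [1], the set is **cross-bifix-free** if only the default indicators are nonzero:

$$h_{ij}^{(\ell)}=0\quad(1\le \ell<n,\ \text{all } i,j),\qquad h_{ij}^{(n)}=0\quad(i\ne j).\tag{1}$$

The second condition says that a window matches at most one sequence. Hence the probability $\Pr\{1\}$ that the first test succeeds is the sum of the probabilities of the sequences. For equiprobable data it equals $M/L^N$.

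For example, `11100*00`, `11100*10` and `111010*0` form a binary cross-bifix-free set with $n=8$ and $N=7$. The fifth symbol determines the position of the next pilot.

Filling the free positions in all possible ways gives an ordinary cross-bifix-free set of the same probability, called the *completion*.

**Theorem 1.** *Fix the source and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for all sufficiently large $n$ and all integers $N$ with $C_\varepsilon\sqrt{n\ln n}\le N\le n$, some cross-bifix-free set of distributed sequences of length $n$, with $N$ pilots each, satisfies*

$$\Pr\{1\}\ \ge\ (1-\varepsilon)\,\frac{1-p}{e\,n}.\tag{2}$$

*A detector that reads at most $N$ adaptively chosen symbols of a window decides without error which sequence, if any, is present.*

Blackburn [6] proved that, for fixed $L$, an ordinary cross-bifix-free set has at most $\big(\frac{L-1}{Le}+O(n^{-1/4})\big)L^n/n$ members. Applying this to the completion and combining it with Theorem 1 gives the following.

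**Corollary 2.** *Fix $L\ge 2$. If $n\to\infty$, $N\le n$ and $N/\sqrt{n\ln n}\to\infty$, then the largest cross-bifix-free set of distributed sequences of length $n$ with $N$ pilots has size*

$$M=(1+o(1))\,\frac{(L-1)\,L^{N-1}}{e\,n}.\tag{3}$$

The next proposition bounds the room for improvement in Theorem 1. It also shows that varying the pilot positions is essential. Part (b) is Levenshtein's bound [4], written for a general source.

**Proposition 3.** *A nonempty cross-bifix-free set with $n\ge2$ satisfies:*

*(a) $N(N-1)\ge 2(n-1)$;*

*(b) $\Pr\{1\}\le \frac1n(1-\frac1n)^{n-1}$;*

*(c) $\Pr\{1\}\le 4^{-(n-1)/(N-1)}$, if all its sequences have the same pilot positions.*

*Proof.* Write $\mu=\Pr\{1\}$.

(a) Each of the $n-1$ shifts must be a difference of two pilot positions of $P_1$.

(b) Let $f_t$ be the probability that $t$ data symbols contain no matching window. Then $f_t=1$ for $0\le t<n$. By (1), $f_t=f_{t-1}-\mu f_{t-n}$ for $t\ge n$. Thus $\sum_t f_tz^t=1/(1-z+\mu z^n)$. The coefficients are nonnegative, so Pringsheim's theorem gives a positive root of the denominator. Hence $\mu\le\max_{z>0}(z-1)/z^n$, which is the stated bound.

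(c) Let $B$ be the set of pilot positions, and condition the data on a match. For $A\subseteq B$, let $D_A$ be the relative entropy of the symbols on $A$ with respect to their unconditioned law. Then $D_B=\ln(1/\mu)$.

For $1\le d<n$ put $A_d=B\cap(B+d)$ and $A'_d=A_d-d$. By (1), the words that the set shows on $A_d$ are different from those it shows on $A'_d$. The probabilities of these two collections of words have sum at most 1, and so product at most $1/4$. Therefore $D_{A_d}+D_{A'_d}\ge\ln4$.

Each pilot lies in exactly $N-1$ of the $2(n-1)$ sets $A_d,A'_d$. As in Shearer's lemma [15], expand each relative entropy by the chain rule. Conditioning on all earlier pilots can only increase each term, by convexity. Summing gives $(n-1)\ln 4\le(N-1)D_B$. ∎

In particular, a common pilot pattern with $\Pr\{1\}$ of order $1/n$ needs $N=\Omega(n/\ln n)$.

## III. Walks on a Single Scale

Fix a symbol of probability $p$. Let $b_u=1$ if the data symbol at site $u$ equals it, and $b_u=0$ otherwise. Let $m\ge2$ be an integer and $K=m^3$. The **walk of scale $K$** moves by the rule

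$$u\ \longmapsto\ u+K+m^2b_u+m\,b_{u+1}+b_{u+2}.\tag{4}$$

A step reads three symbols and has length in $[K,2K)$. Walks on the same data coincide from their first common site onward.

A *free walk* follows the same rule with fresh independent bits at each step. After $\tau$ steps its displacement is

$$\tau K+m^2B_2+mB_1+B_0,\tag{5}$$

where $B_0,B_1,B_2$ are independent binomial $(\tau,p)$ variables.

In this section, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. Choose $\gamma$ so that every atom of the binomial $(\tau,p)$ law is at most $\gamma/\sqrt\tau$. This law is unimodal, so shifting it by 1 changes it by at most $\gamma/\sqrt\tau$ in total variation.

If $\tau\ge1$ and a site $z$ is at least $2K\tau$ to the right of the start of a free walk, then

$$\Pr\{\text{the walk visits } z\}\le\Big(\frac1m+\frac{2\gamma}{\sqrt\tau}\Big)^3\le C\,(K^{-1}+\tau^{-3/2}).\tag{6}$$

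To see this, condition on all steps after the $\tau$-th. The values of (5) that lead to $z$ are then at least $K$ apart. Partition the integers into intervals of $m$ points. Formula (5) maps a product of three such intervals bijectively onto $K$ consecutive integers, so each product contains at most one triple leading to $z$. By unimodality, the largest binomial atoms of the intervals sum to at most $1/m+2\gamma/\sqrt\tau$. This proves (6).

The next two lemmas give a finite form of the $1/t$ decay known for coalescing walks in three dimensions [14].

**Lemma 4.** *There are constants $A,c_1>0$, depending only on $p$, with the following property. Let $2\le k\le2K$ and $t=\lceil AK/k\rceil$. Start $k$ independent free walks anywhere in an interval of $4K$ sites. Join two walks by an edge if their sets of positions at steps $t+1,\dots,2t$ intersect. The largest matching in this graph has expected size at least $c_1k$.*

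*Proof.* Take $A$ large, so that $t\ge A/2$ is large. Put

$$\sigma=\min\{4m,\lfloor\sqrt t/(6\gamma)\rfloor\},\qquad \theta=t/\sigma^3 .$$

Each of the $t$ relevant positions of a walk $i$ is at least $K(t-3)$ to the right of every starting site. By (6), for any other walk $l$,

$$\Pr\{l\text{ is joined to }i\mid\text{walk }i\}\le Ct\,(K^{-1}+t^{-3/2})\le C\theta.\tag{7}$$

Write each starting offset as $d_0+md_1+m^2d_2$, with $0\le d_0,d_1<m$ and $0\le d_2<4m$. Sort the walks into classes by the triple $(\lfloor d_0/\sigma\rfloor,\lfloor d_1/\sigma\rfloor,\lfloor d_2/\sigma\rfloor)$. We claim that two walks $i,j$ of the same class satisfy

$$\Pr\{i\text{ is joined to }j\}\ge c\,\theta.\tag{8}$$

Let $G_i(z)$ be the probability that walk $i$ visits $z$ during steps $t+1,\dots,2t$. Its total mass is $t$. By (5), at each of these steps the laws of the two walks differ by at most $3\sigma\gamma/\sqrt t\le1/2$ in total variation.

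There is a set $Y$ of at most $Ct\sigma^3$ sites with $G_i(Y)\ge3t/4$. If $\sigma=4m$, take all reachable sites. Otherwise take, at each step $\tau$, the sites given by binomial values within $3\sqrt\tau$ of their means, and use Chebyshev's inequality.

Consequently $\sum_{z\in Y}\min(G_i(z),G_j(z))\ge t/4$. Let $U$ count the common positions in the stated steps. The Cauchy–Schwarz inequality gives

$$E\{U\}=\sum_zG_i(z)G_j(z)\ge (t/4)^2/|Y|\ge c\theta .$$

Restart both walks at their first such common position. By (6),

$$E\{U\mid U>0\}\le2+C\sum_{\tau=2}^{t}\big(K^{-1}+\lfloor\tau/2\rfloor^{-3/2}\big)\le C,$$

because $t=O(K)$. Dividing proves (8).

Now split each class into groups of $g=\max\{2,\lfloor1/\theta\rfloor\}$ walks, discarding the remainders. At least $k/2$ walks are kept:

- If $\sigma=4m$, there is one class, and $1/\theta=64K/t\le k$. So $g\le k$.
- If $\sigma<4m$, then $\theta\le(12\gamma)^3/\sqrt t\le1/2$, so $g\le1/\theta$. There are at most $512K/\sigma^3$ classes, and at most $512K/t\le k/2$ walks are discarded.

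Consider the graph on one group. Order its edges at random and keep those that precede all adjacent edges. This shows that it has a matching of size at least $\sum_{ij}1/(\deg i+\deg j)$, summed over the edges.

Given walks $i$ and $j$, the mean of $\deg i+\deg j$ is at most $2+2(g-2)C\theta\le C$, by (7). Jensen's inequality and (8) give an expected matching size of at least $cg^2\theta\ge cg/2$. Summing over the groups proves the lemma. ∎

**Lemma 5.** *Start walks of scale $K$ on the same data from all sites of $[0,2K)$. Almost surely they have a first site $Z$ common to all of them, and $E\{Z\}\le CK^2$. The expected number of distinct sites that they visit before $Z$ is at most $CK\ln K$.*

*Proof.* For $y\ge0$, take the first site $\ge y$ of each walk, and let $k(y)$ be the number of distinct sites obtained. This number is nonincreasing in $y$ and is determined by the bits before $y+2$.

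Condition on those bits and suppose that $k(y)=k\ge2$. With $t$ as in Lemma 4, we show that

$$E\{k(y+4K(t+3))\}\le(1-c)k.\tag{9}$$

Keep one walk for each of the $k$ sites, and put $w=y+2$. With probability $p^2$ we have $b_w=b_{w+1}=1$. It suffices to prove (9) on this event, so condition on it too. The first sites $\ge w$ of the $k$ walks are now known. From here on, only visits to sites $\ge w$ are considered.

A walk is *touched* at a site $u$ if it visits $u$ and another of the $k$ walks visits a site within distance 2 of $u$. Since $K\ge8$, all visits to sites up to $u+4$ are determined by the bits before $u$.

*Many walks are touched.* Make a copy of each walk. The copy follows the original until it arrives at the first site where the original is touched. From that site on it uses private random bits.

Expose the steps of the copies in increasing order of their starting sites. Whether a step from $u$ uses data bits is determined by the bits before $u$. If it does, no other copy uses $b_u$, $b_{u+1}$ or $b_{u+2}$. These bits are fresh, except possibly for a first step from $w$ or $w+1$, whose law is fixed by the conditioning. Hence all steps of the copies are independent. After their first steps, the copies are independent free walks starting within an interval of $4K$ sites.

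If two copies share a site, at least one of the two originals is touched at or before that site. By Lemma 4, the expected number of walks touched before $w+4K(t+1)$ is therefore at least $c_1k$.

*A touched walk is likely to merge.* Fix a walk. Take the least $u$ such that this walk and another one visit $u$ and $u+d$, in either order, with $d\in\{0,1,2\}$. This event is determined by the bits before $u$.

- If $d=0$, the walks have merged.
- If $d=1$, the bits `1110` starting at $u$ merge them in one step.
- If $d=2$, the bits `11110` bring them to distance 1, at fresh sites.

Both patterns are consistent with $b_w=b_{w+1}=1$. So the walks merge within two steps with conditional probability at least $p^7q^2$.

The number of distinct walks drops by at least half the number of walks that merge with another. This proves (9).

Apply (9) in successive periods, starting from $y=0$, until one walk remains. A period that starts with $k$ walks has length at most $CK^2/k$, and at most $CK$ sites are visited during it. By Jensen's inequality, in each period the conditional mean of $\ln k$ falls by at least $c$, and that of $1/k$ rises by at least $c/k$. Thus the expected number of periods is at most $\ln(2K)/c$, and the expected sum of $1/k$ over the periods is at most $1/c$. Both bounds follow. ∎

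Call the union of these walks a **funnel**. Every walk of scale $K$ arriving from the left lands in its starting block. It must then pass through $Z$, whatever the symbols not read by the funnel are.

## IV. Construction of the Set

This section proves Theorem 1. A window will be accepted if it begins with a run of ones and has, on each scale, a funnel leading to a marked site. The detector must also show that no shifted window has all these features.

Fix a small $\eta>0$. Let $J$ be a large power of two, depending on $p$ and $\eta$. The notation $O(\cdot)$ and $o(\cdot)$ refers to $n\to\infty$ with these quantities fixed. The window occupies sites $0,\dots,n-1$.

### A. Scales and marks

Let $Q$ be the power of 8 with $\sqrt{n/\ln n}\le Q<8\sqrt{n/\ln n}$. Put

$$K_j=Q\cdot8^{-(2^j+j+2)},\qquad z_j=J\,2^jK_j^2 .\tag{10}$$

Let $I$ be the largest $j$ with $K_j\ge\ln n$. Then $I\to\infty$ and $I=O(\ln\ln n)$. For $1\le j\le I$ we have $K_j=m_j^3$ with an integer $m_j$, and $\sum_{j\le I}1/m_j=o(1)$. The numbers $z_1>\dots>z_I$ are powers of two. From (10),

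$$z_{j-1}/K_j=\tfrac12JQ\,4^{-j}\quad(j\ge2),\qquad z_I\le JQ\,4^{-I}\ln n.\tag{11}$$

Let $\rho$ be the least integer with $p^\rho\le1/(I^2z_I)$, so that $\rho=O(\ln n)$. Put $s_j=z_j/z_{j-1}$ for $2\le j\le I$. Define $s_1$ by

$$p^\rho q\,S=\frac1n,\qquad S=s_1s_2\cdots s_I.\tag{12}$$

Then $s_1=O(I^2z_1/n)=o(1)$. Define $\lambda_j\in(0,1)$ by

$$1-(1-\lambda_j)^{z_j/K_j}=s_j.\tag{13}$$

Put $H=\lceil5\ln n/\ln(1/q)\rceil$. For large $J$ we have $2K_jH\le z_j$ for all $j\le I$.

The *$j$-signature* of a site $u\le n-z_j$ is the list of bit triples read in the first $H$ steps of the walk of scale $K_j$ from $u$. It depends only on the data in $[u,u+z_j)$.

For each $j$, choose a table $F_j$ of signatures, including each possible signature independently with probability $\lambda_j$. A site is **$j$-marked** if its $j$-signature is in $F_j$. The tables are random only for the purpose of the analysis, and will be fixed at the end.

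### B. The detector

The detector reads a symbol only when it needs it. It rejects if a test fails or if more than $N$ symbols would be needed.

**Test 1.** The bits of the window begin with $1^\rho0$ and end with $0$.

**Test 2.** For each $j\le I$, the walks of scale $K_j$ from all sites of $[\rho+1,\rho+1+2K_j)$ have a first common site $Z_j<z_j$. Their common path has a $j$-marked site in $[Z_j,z_j)$.

**Test 3.** Every shift $v$ with $1\le v\le n-\rho-1$ is *cleared* by the following procedure.

Level $j\le I$ is *usable* at $v$ if $2z_j\le v\le n-2z_j$. An additional level $I+1$ is usable at every shift. Level 1 has the single cell $[0,n)$. For $j\ge2$, the cells of level $j$ are the consecutive intervals of length $z_{j-1}$ starting from 0.

Process the levels in the order $1,\dots,I+1$. A cell is *opened* if it contains a shift that is still uncleared and at which its level is usable. Each such shift $v$ is treated as follows.

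- At level $j\le I$, follow the walk of scale $K_j$ from the left end of the cell, as far as needed. Clear $v$ if this walk has no $j$-marked site in $[v,v+z_j)$. One walk serves the whole cell.
- At level $I+1$, read the bits directly. Clear $v$ if $1^\rho0$ does not occur at $v$.

If all tests pass, the detector reads the leftmost unread symbols until it has read exactly $N$, and accepts. Each accepting run defines a distributed sequence whose pilots are the symbols read.

**Lemma 6.** *For every choice of the tables, these sequences form a cross-bifix-free set. A window is accepted exactly when it matches one of them.*

*Proof.* A window matching one of the sequences reproduces its run. Two different runs first differ in the symbol found at a common site. This gives the last assertion and the second condition in (1).

If the first condition in (1) failed, we could fill in the free positions to obtain two accepted windows in one stream, starting at 0 and at some $v$ with $1\le v<n$.

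If $v\ge n-\rho$, the last bit of the first window lies in the initial run of ones of the second. This contradicts Test 1.

Otherwise the first window cleared $v$. It did not do so at level $I+1$, because the second window begins with $1^\rho0$. Suppose it did so at level $j\le I$. Both windows contain $[v,v+2z_j)$, so they agree on all steps and marks of this scale in $[v,v+z_j)$. The clearing walk starts at or before $v$, and its steps are shorter than $2K_j$. It therefore lands in the starting block of the second window's funnel. By Test 2 it reaches a $j$-marked site in $[v,v+z_j)$, a contradiction. ∎

### C. Typical data

Test 1 passes with probability $p^\rho q^2$, which is at least $q/n$ by (12). Condition on this event. Call the data *typical* if:

1. for each $j\le I$, distinct sites have distinct $j$-signatures;
2. $\sum_{j\le I} Z_j/z_j\le\eta$;
3. the funnels together visit at most $C'Q\ln n$ sites before their common sites $Z_j$.

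Suppose that sites $u$ and $u+d$, with $d>0$, have equal signatures. Then $b_{w+d}=b_w$ at each of the first $H$ sites $w$ of the walk from $u$. Expose the bits from left to right. Each site $w+d$ and its required value are known before its bit is exposed. The unconditioned probability of equal signatures is thus at most $q^H\le n^{-5}$. By a union bound, condition 1 fails with probability $o(1)$, even given Test 1.

The funnels start after the prefix fixed by Test 1, and conditions 2 and 3 together do not involve the last bit. Lemma 5 and $\rho+1\le K_j^2$ give $E\{Z_j/z_j\}\le C/(J2^j)$, with $C$ depending only on $p$. Also $\sum_jK_j\ln K_j=O(Q\ln n)$. By Markov's inequality, for large $J$ and $C'$,

$$\Pr\{\text{the data are not typical}\mid\text{Test 1}\}\le\eta+o(1).\tag{14}$$

Fix typical data $x$. By condition 1, the marks are now independent over all sites and levels, and a site is $j$-marked with probability $\lambda_j$. For the moment, run the tests without the limit $N$.

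Steps of scale $K_j$ have length at most $K_j(1+3/m_j)$. The common path of the $j$-th funnel therefore has between $(1-Z_j/z_j-3/m_j)\,z_j/K_j$ and $z_j/K_j$ sites in $[Z_j,z_j)$. The function $t\mapsto1-(1-\lambda_j)^t$ is concave, so (13) gives, for large $n$,

$$\Pr\{\text{Test 2}\mid x\}\ge S\prod_{j\le I}\Big(1-\frac{Z_j}{z_j}-\frac3{m_j}\Big)\ge(1-2\eta)S.\tag{15}$$

Test 2 uses $j$-marks only at sites below $z_j$, and Test 3 uses them only at sites $\ge2z_j$. Given $x$, the execution of Test 3 is therefore independent of Test 2.

### D. Number of symbols read

For typical $x$, Tests 1 and 2 read

$$O\Big(Q\ln n+\sum_{j\le I}z_j/K_j\Big)=O(Q\ln n)$$

symbols.

A walk of scale $K_j$ visits at most $z_j/K_j$ sites in an interval of length $z_j$. By (13),

$$\Pr\{\text{a given walk has a }j\text{-marked site in that interval}\mid x\}\le s_j.\tag{16}$$

Let $a_j$ be the expected number of cells opened at level $j$, given $x$. At most five cells of level $j+1$ contain a shift at which level $j$ is not usable. Any other cell $[u,u+z_j)$ can be opened only if its parent cell was opened and the parent's walk has a $j$-marked site in $[u,u+2z_j)$. The latter event has probability at most $2s_j$. It is independent of the opening of the parent, which depends only on earlier levels.

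For $j\ge2$, a cell of level $j$ has $1/s_j$ subcells. Hence

$$a_2\le2s_1(n/z_1+1)+5=O(I^2),\qquad a_{j+1}\le2a_j+5\quad(2\le j\le I).$$

So $a_j=O(I^22^j)$.

Level 1 reads $O(n/K_1)$ symbols. An opened cell costs $O(z_{j-1}/K_j)$ symbols at a level $2\le j\le I$, and $O(z_I)$ symbols at level $I+1$. These counts include the $H$ further steps needed for signatures. By (11), the expected cost of Test 3 is

$$O\Big(\frac nQ+I^2Q\sum_{j\ge2}2^{-j}+I^22^{-I}Q\ln n\Big)=O\big(\sqrt{n\ln n}\big).\tag{17}$$

Choose $C_\varepsilon$ large. By Markov's inequality, given typical $x$ and Test 2, the three tests need more than $C_\varepsilon\sqrt{n\ln n}$ symbols with probability at most $\eta$.

### E. Probability of acceptance

Only shifts at which $1^\rho0$ occurs can remain uncleared. By (16) and the independence of the levels, such a shift remains uncleared with probability at most

$$\pi_v=\prod_{j\le I\text{ usable at }v}s_j .$$

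Call $v$ *central* if level 1 is usable at $v$. Then all levels are usable and $\pi_v=S$. Let $W(x)$ count the central shifts at which $1^\rho0$ occurs. Let $R(x)$ be the sum of $\pi_v$ over the other shifts at which it occurs.

Harris's inequality [16] states that decreasing events of independent bits are positively correlated. Given $x$, the walk belonging to each cell is fixed, so the event that a given shift is cleared is decreasing in the marks. Apply this to the central shifts and a union bound to the others:

$$\Pr\{\text{Test 3}\mid x\}\ge(1-S)^{W(x)}-R(x).\tag{18}$$

Now average over the data, given Test 1. At a central shift the word $1^\rho0$ has probability $p^\rho q$. So $E\{W\}\le np^\rho q=1/S$, by (12). Since $S=o(1)$, Jensen's inequality gives

$$E\{(1-S)^W\}\ge(1-S)^{1/S}=e^{-1}-o(1).\tag{19}$$

At every shift the word has probability at most $p^\rho$. At most $4z_j$ shifts have $j$ as their largest unusable level, and for these $\pi_v=z_I/z_j$. Therefore

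$$E\{R\}\le4I\,p^\rho z_I\le4/I=o(1).\tag{20}$$

Combine (14), (15) and (18)–(20) with the bound on the number of symbols read. Over the data and the tables, the detector accepts with probability at least

$$p^\rho q^2\,(1-2\eta)S\,\big(e^{-1}-2\eta-o(1)\big)=\frac qn\,(1-2\eta)\big(e^{-1}-2\eta-o(1)\big).$$

For small $\eta$ and large $n$, this is at least $(1-\varepsilon)q/(en)$. Some fixed choice of tables attains the average. With Lemma 6, this proves Theorem 1. ∎

## V. Concluding Remarks

The completion of the constructed set is an ordinary cross-bifix-free set, so the search statistics of [1] apply to it. In particular, the mean duration of the search is $T=1-n+1/\Pr\{1\}$.

The result also applies to ordinary non-overlapping codes. For fixed $L$ and $\varepsilon$ and large $n$, there are codes of at least $1-\varepsilon$ times the maximum size for which membership is decided exactly from $O(\sqrt{n\ln n})$ symbols. By Proposition 3, every exact detector for a code of that size needs $\Omega(\sqrt n)$ symbols, and a non-adaptive one needs $\Omega(n/\ln n)$.

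Three questions remain open.

- It is not proved that the factor $\sqrt{\ln n}$ is necessary. It comes from balancing a funnel of $K\ln K$ sites against a walk of $n/K$ steps, and the same factor separates the bounds in [13].
- For non-equiprobable data, the lower bound (2) and the upper bound in Proposition 3(b) differ asymptotically by the factor $1-p$.
- The tables have size polynomial in $n$, but they are obtained by averaging. An explicit choice is not given here.
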